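# A short convergence proof for incremental and diffusion hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hard thresholding pursuit recovers a sparse signal from few linear measurements. Azarnia, Tinati, Sharifi and Shiri extended it to incremental and diffusion networks and gave four error bounds, each with its own proof. We derive the bounds from one estimate for a single update, assuming $\delta_{2s}<1$ at every node. Once the selected support is held fixed, the noise splits off by linearity, and the quadratic inequality solved in earlier proofs never arises. Neither the contraction factors nor the noise constants increase. The noise-free incremental theorem is obtained as stated. The noisy incremental theorem is obtained with a geometric sum in its noise term, and the two diffusion theorems are obtained for nonnegative weights and sparse initial estimates. Examples show that the original statements are false without these amendments.

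**Keywords:** Compressive sensing, Hard thresholding pursuit, Restricted isometry property, Distributed recovery.

## 1. Introduction

Compressive sensing reconstructs a sparse vector from an underdetermined linear system [1], [2]. Among its greedy methods is Foucart's hard thresholding pursuit (HTP) [3], which selects a support from a gradient step and then fits the data on that support. In a sensor network, each node has its own measurements and can start such an update from the estimates of its neighbors.

Azarnia et al. [4] studied two algorithms of this kind. Distributed incremental HTP (DIHTP) passes one estimate around a ring. Distributed diffusion HTP (DDHTP) starts each update from a combination of neighboring estimates. Their main result is geometric convergence under the restricted isometry property (RIP). It is stated for exact and noisy data in [4, Theorems 1 and 2] for DIHTP, and in [4, Theorems 3 and 4] for DDHTP.

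The single-node estimate behind these theorems is due to Foucart [3]. The shortest earlier proof known to us is that of Foucart and Rauhut [5, Theorem 6.18]. It carries the noise through the normal equations and reaches a quadratic inequality with the error on both sides. This is solved by factoring a difference of squares, as it is in [4]. Zhao and Luo [6, Lemmas 3.1 and 3.2] treat the corresponding inequality by the root formula. The noise constant of [3] also appears in [7, Lemma 5] and in recent work [8, Lemma 5]. Needell and Tropp [9] instead separate the noise by linearity in their analysis of CoSaMP. However, they bound the remaining error by a triangle inequality, which is too lossy for the rate needed here.

Related network algorithms are given in [10]–[12]. These prune each combined vector to $s$ entries, and [11], [12] analyze them through the error norms of the individual nodes. DDHTP does not prune, so its combined vectors need not be sparse. The diffusion proofs in [4] nevertheless apply the RIP of order $3s$ to them, and the resulting inequality [4, (C.11)] is false in general.

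Our proof combines three earlier ideas: Foucart's two observations on support selection and least squares, the linear splitting of [9], and the nodewise bookkeeping of [11], [12]. For one node with exact data, it is a condensed form of Foucart's argument. The simplification lies in the treatment of the noise and the network:

- One estimate covers exact and noisy data in both modes of cooperation. It needs no root formula, factorization, case distinction or block-matrix version of the RIP.
- Splitting off the noise keeps Foucart's rate and lowers the noise constant whenever $\delta_{2s}>0$.
- Applying the RIP to each neighbor's estimate separately closes the gap in the diffusion proofs, for nonnegative weights and sparse initial estimates.

*Notation:* Table 1 collects the symbols we use.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\Vert\mathbf z\Vert$ | Euclidean norm |
| $\Vert\mathbf A\Vert_{2\to2}$, $\mathbf A^*$ | Spectral norm and adjoint |
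| $\mathbf z_R$ | $\mathbf z$ with its entries outside $R$ set to zero |
| $\mathbf A_R$ | Submatrix of the columns indexed by $R$ |
| $L_s(\mathbf z)$ | Indices of $s$ entries of largest modulus, with ties broken arbitrarily |
| $\operatorname{col}\{\cdot\}$ | Vectors stacked in one column |

## 2. Preliminaries

A vector is $t$-sparse if it has at most $t$ nonzero entries. The restricted isometry constant $\delta_t$ of $\mathbf A\in\mathbb C^{m\times N}$ is the least $\delta\ge0$ such that

$$
(1-\delta)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2 \tag{1}
$$

for every $t$-sparse $\mathbf z\in\mathbb C^N$. We assume $\delta_{2s}<1$, as is needed for the rates in [4] to be defined, and set

$$
\beta=\sqrt{\frac{2\delta_{3s}^2}{1-\delta_{2s}^2}},\qquad
\tau=\sqrt{\frac{2}{1-\delta_{2s}}}+\frac1{\sqrt{1-\delta_s}}. \tag{2}
$$

For a set $T$ of $s$ indices, let $\mathbf P_T\mathbf y$ minimize $\|\mathbf y-\mathbf A\mathbf z\|$ over vectors $\mathbf z$ supported in $T$. By (1), $\mathbf A_T$ is injective. Hence $\mathbf P_T$ is a well-defined linear map, and $\mathbf A\mathbf P_T$ is the orthogonal projector onto the range of $\mathbf A_T$. One HTP update from an input $\mathbf u$ is

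$$
\mathbf g=\mathbf u+\mathbf A^*(\mathbf y-\mathbf A\mathbf u),\qquad
T=L_s(\mathbf g),\qquad
\operatorname{HTP}(\mathbf u)=\mathbf P_T\mathbf y. \tag{3}
$$

In the network, node $j\in\{1,\dots,J\}$ observes $\mathbf y_j=\mathbf A_j\mathbf x+\mathbf e_j$, where $\mathbf x\in\mathbb C^N$ need not be sparse. Fix one set $S=L_s(\mathbf x)$ for all nodes and write

$$
\mathbf y_j=\mathbf A_j\mathbf x_S+\widehat{\mathbf e}_j,\qquad
\widehat{\mathbf e}_j=\mathbf A_j(\mathbf x-\mathbf x_S)+\mathbf e_j. \tag{4}
$$

The symbols $\delta_t^j$, $\beta_j$, $\tau_j$ and $\operatorname{HTP}_j$ refer to node $j$. We put $F_j=\tau_j\|\widehat{\mathbf e}_j\|$.

## 3. The proposed analysis

We first bound one update, and then apply the bound to the incremental and diffusion strategies.

### 3.1. A single update

**Theorem 1:** *Let $\delta_{2s}<1$ and $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\mathbf x$ is $s$-sparse. Let $\mathbf u=\sum_\ell c_\ell\mathbf u_\ell$ be a finite combination of $s$-sparse vectors with $\sum_\ell c_\ell=1$. Then*

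$$
\|\operatorname{HTP}(\mathbf u)-\mathbf x\|\le\beta\sum_\ell|c_\ell|\,\|\mathbf u_\ell-\mathbf x\|+\tau\|\mathbf e\|. \tag{5}
$$

The proof is in Appendix A.

The arguments in [4], [5] apply Pythagoras' theorem to the whole error, of norm $t$ say. They obtain an inequality of the form

$$
t^2\le(\delta_{2s}t+\varepsilon)^2+b^2,
$$

where $\varepsilon$ is a noise term and $b$ bounds the part of the signal missed by $T$. The cross term in $t\varepsilon$ causes the algebra that follows. We apply Pythagoras' theorem only to the noise-free fit on the same set $T$. Then $\varepsilon=0$, and one subtraction suffices.

This also accounts for the better constant. The second term of $\tau$ satisfies

$$
\frac1{\sqrt{1-\delta_s}}\le\frac{\sqrt{1+\delta_s}}{1-\delta_{2s}}, \tag{6}
$$

strictly if $\delta_{2s}>0$, and the right-hand side is the corresponding term in [3] and [4, (B.7)].

### 3.2. Incremental strategy

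#### 3.2.1. DIHTP algorithm

Starting from any $\mathbf x_0^0$, the algorithm computes, for $n\ge0$,

$$
\mathbf x_j^n=\operatorname{HTP}_j(\mathbf x_{j-1}^n)\quad(j=1,\dots,J),\qquad
\mathbf x_0^{n+1}=\mathbf x_J^n. \tag{7}
$$

#### 3.2.2. Convergence of DIHTP for exact and noisy data

With node indices read modulo $J$, define

$$
\rho=\prod_{j=1}^J\beta_j,\qquad
H_j=\sum_{k=1}^JF_{j+k}\prod_{i=k+1}^J\beta_{j+i}.
$$

**Theorem 2:** *Suppose that $\delta_{2s}^j<1$ for all $j$. For every $n\ge0$ and $1\le j\le J$,*

$$
\|\mathbf x_j^n-\mathbf x_S\|\le\rho^n\|\mathbf x_j^0-\mathbf x_S\|+H_j\sum_{r=0}^{n-1}\rho^r. \tag{8}
$$

*In particular, if $\mathbf x$ is $s$-sparse and the data are exact, then $\|\mathbf x_j^n-\mathbf x\|\le\rho^n\|\mathbf x_j^0-\mathbf x\|$.*

The proof is in Appendix B.

The last assertion is [4, Theorem 1]. It gives convergence whenever $\rho<1$, even if some factors $\beta_j$ exceed one.

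Inequality (8) is the corrected form of [4, Theorem 2]. By (6), our $H_j$ is at most the quantity $\mathcal H_j$ used there. That statement has $\rho^{n-1}$ in place of the geometric sum, which Section 4.1 shows to be impossible.

### 3.3. Diffusion strategy

#### 3.3.1. DDHTP algorithm

Let $C=[c_{j,\ell}]$ be a $J\times J$ combination matrix whose rows sum to one. For $n\ge1$, the algorithm computes

$$
\mathbf x_j^n=\operatorname{HTP}_j\Big(\sum_\ell c_{j,\ell}\mathbf x_\ell^{n-1}\Big). \tag{9}
$$

#### 3.3.2. Convergence of DDHTP for exact and noisy data

Write

$$
X^n=\operatorname{col}\{\mathbf x_1^n,\dots,\mathbf x_J^n\},\quad
X_S^\#=\operatorname{col}\{\mathbf x_S,\dots,\mathbf x_S\},\quad
\widehat E=\operatorname{col}\{\widehat{\mathbf e}_1,\dots,\widehat{\mathbf e}_J\}.
$$

Let $\bar\beta=\max_j\beta_j$ and $\bar\tau=\max_j\tau_j$, and let $C_{\rm abs}$ be the matrix with entries $|c_{j,\ell}|$.

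**Theorem 3:** *Suppose that $\delta_{2s}^j<1$ and that $\mathbf x_j^0$ is $s$-sparse for all $j$. For every $n\ge1$,*

$$
\|X^n-X_S^\#\|\le\bar\beta\,\|C_{\rm abs}\|_{2\to2}\,\|X^{n-1}-X_S^\#\|+\bar\tau\|\widehat E\|. \tag{10}
$$

*In particular, if $\mathbf x$ is $s$-sparse and the data are exact, then*

$$
\|X^n-X_S^\#\|\le\big(\bar\beta\,\|C_{\rm abs}\|_{2\to2}\big)^n\|X^0-X_S^\#\|. \tag{11}
$$

The proof is in Appendix C.

For nonnegative weights, $C_{\rm abs}=C$ has the same spectral norm as the matrix $G=C\otimes\mathbf I_N$ of [4]. The expressions (2) are nondecreasing in each restricted isometry constant, so $\bar\beta$ and $\bar\tau$ are at most their values at $\delta_t=\max_j\delta_t^j$. Thus (11) gives [4, Theorem 3], and (10) with (6) gives [4, Theorem 4]. In the latter, ties among the largest entries of $\mathbf x$ are resolved in the same way at every node, as the proof in [4] also requires.

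The paper [4] does not explicitly assume nonnegative weights or sparse initial estimates. Section 4.2 shows that its bounds fail if either assumption is dropped.

## 4. Examples

These examples justify the amendments above. They are not used in the proofs.

### 4.1. The noise term cannot tend to zero

Take matrices with $\rho<1$, such as those of Section 4.2. Let $\mathbf x\ne0$ be $s$-sparse, and let $\mathbf e_j=\mathbf A_j\mathbf x$. The data are then exact measurements of $2\mathbf x$, so Theorem 2 gives $\mathbf x_j^n\to2\mathbf x$. The bound printed in [4, Theorem 2] tends to zero and would force $\mathbf x_j^n\to\mathbf x$.

### 4.2. Combined estimates cannot be treated as sparse

Let $s=1$, and let $\mathbf b_0,\dots,\mathbf b_{17}$ be the standard basis of $\mathbb C^{18}$. For $\mathbf q\in\{\pm\frac14\}^{16}$, which is a unit vector, put

$$
\mathbf A(\mathbf q)=\begin{pmatrix}1&0&0\\0&\mathbf I_{16}&\mathbf q\end{pmatrix}\in\mathbb R^{17\times18}.
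$$

The only nonzero entries of $\mathbf A^*\mathbf A-\mathbf I$ are the $q_\ell$, in positions $(\ell,17)$ and $(17,\ell)$. Hence $\delta_2=1/4$, $\delta_3=\sqrt2/4$ and $\beta^2=4/15$.

Measure $\mathbf x=\mathbf b_0$ exactly and take $\mathbf u=(0,\frac32\mathbf q,0)$. Then $\mathbf g=(1,\mathbf 0,-\frac32)$, so $T=\{17\}$ and $\operatorname{HTP}(\mathbf u)=0$. Therefore

$$
\|\operatorname{HTP}(\mathbf u)-\mathbf x\|^2=1>\frac{13}{15}=\beta^2\|\mathbf u-\mathbf x\|^2. \tag{12}
$$

This has three consequences.

1. *Nonsparse initial estimates.* With $J=1$ and $\mathbf x_1^0=\mathbf u$, (12) contradicts [4, Theorems 3 and 4].

2. *The intermediate inequality of [4].* Take $J=16$, all weights equal to $1/16$, and $\mathbf x_\ell^0=6\mathbf b_\ell$. Use $\mathbf q=(\frac14,\dots,\frac14)$ at every node. Each combined input is then $\mathbf u$. So [4, (C.11)], which asserts $\|X^1-X_S^\#\|\le\beta\|GX^0-X_S^\#\|$, fails even for positive weights and sparse initial estimates.

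3. *Signed weights.* Let $K=\frac12\mathbf 1\mathbf 1^{\mathsf T}-\mathbf I_4$ and $C=K\otimes K$. This $16\times16$ matrix is orthogonal, has entries $\pm\frac14$, and has row sums one. Let $\mathbf q_j$ be its $j$th row, and take $\mathbf A_j=\mathbf A(\mathbf q_j)$ and $\mathbf x_\ell^0=\frac32\mathbf b_\ell$. Node $j$ has input $(0,\frac32\mathbf q_j,0)$ and outputs zero. Thus $\|X^1-X_S^\#\|^2=16$, whereas [4, Theorems 3 and 4] would bound it by $16\cdot\frac{13}{15}$.

## 5. Conclusions

The convergence bounds for DIHTP and DDHTP follow from one estimate for a single update. Linearity removes the noise from the least-squares argument and lets the RIP act on one sparse estimate at a time. This proves the noise-free incremental theorem of [4] as stated. It proves the other three after the necessary amendments: a geometric sum in the noisy incremental bound, and nonnegative weights and sparse initial estimates for diffusion.

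## Appendix A. Proof of Theorem 1

We use two standard consequences of (1), found for example in [3], and include their proof.

**Lemma 1:** *If $|R\cup\operatorname{supp}\mathbf v|\le t$, then $\|((\mathbf I-\mathbf A^*\mathbf A)\mathbf v)_R\|\le\delta_t\|\mathbf v\|$. If $|R|\le t$, then $\|(\mathbf A^*\mathbf e)_R\|\le\sqrt{1+\delta_t}\,\|\mathbf e\|$.*

*Proof.* Put $U=R\cup\operatorname{supp}\mathbf v$. By (1), the Hermitian matrix $\mathbf I-\mathbf A_U^*\mathbf A_U$ has its eigenvalues in $[-\delta_t,\delta_t]$, which gives the first bound. The second follows from $\|\mathbf A_R^*\|_{2\to2}=\|\mathbf A_R\|_{2\to2}\le\sqrt{1+\delta_t}$. ∎

*Proof of Theorem 1.* Let $\mathbf g$ and $T$ be as in (3). Let $S$ be a set of $s$ indices containing the support of $\mathbf x$, and put

$$
\mathbf w=\mathbf g-\mathbf x=\sum_\ell c_\ell(\mathbf I-\mathbf A^*\mathbf A)(\mathbf u_\ell-\mathbf x)+\mathbf A^*\mathbf e.
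$$

Each set $S\cup T\cup\operatorname{supp}\mathbf u_\ell$ has at most $3s$ elements. Lemma 1, applied term by term, gives

$$
\|\mathbf w_{S\cup T}\|\le\delta_{3s}\sum_\ell|c_\ell|\,\|\mathbf u_\ell-\mathbf x\|+\sqrt{1+\delta_{2s}}\,\|\mathbf e\|. \tag{A.1}
$$

Keep $T$ fixed and put $\mathbf h=\mathbf P_T\mathbf A\mathbf x-\mathbf x$. Since $\mathbf P_T$ is linear and $\mathbf A\mathbf P_T$ is an orthogonal projector,

$$
\operatorname{HTP}(\mathbf u)-\mathbf x=\mathbf h+\mathbf P_T\mathbf e,\qquad
\sqrt{1-\delta_s}\,\|\mathbf P_T\mathbf e\|\le\|\mathbf A\mathbf P_T\mathbf e\|\le\|\mathbf e\|. \tag{A.2}
$$

The vector $\mathbf h$ equals $-\mathbf x$ outside $T$, so it is supported in $S\cup T$. It satisfies the normal equations $(\mathbf A^*\mathbf A\mathbf h)_T=0$, so Lemma 1 gives $\|\mathbf h_T\|\le\delta_{2s}\|\mathbf h\|$. Therefore

$$
\begin{aligned}
(1-\delta_{2s}^2)\|\mathbf h\|^2
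&\le\|\mathbf h\|^2-\|\mathbf h_T\|^2=\|\mathbf x_{S\setminus T}\|^2\\
&\le2\|\mathbf w_{S\setminus T}\|^2+2\|\mathbf g_{S\setminus T}\|^2
&&\text{since }\mathbf x=\mathbf g-\mathbf w,\\
&\le2\|\mathbf w_{S\setminus T}\|^2+2\|\mathbf g_{T\setminus S}\|^2
&&\text{since }\|\mathbf g_S\|\le\|\mathbf g_T\|,\\
&\le2\|\mathbf w_{S\cup T}\|^2
&&\text{since }\mathbf g=\mathbf w\text{ outside }S.
\end{aligned} \tag{A.3}
$$

By (A.2) and (A.3),

$$
\|\operatorname{HTP}(\mathbf u)-\mathbf x\|\le\sqrt{\frac2{1-\delta_{2s}^2}}\,\|\mathbf w_{S\cup T}\|+\frac{\|\mathbf e\|}{\sqrt{1-\delta_s}}.
$$

Inserting (A.1) gives (5). ∎

## Appendix B. Proof of Theorem 2

Every HTP output is $s$-sparse. By (4) and Theorem 1 with a single term, node $k$ turns an $s$-sparse input at distance $d$ from $\mathbf x_S$ into an output at distance at most $\beta_kd+F_k$. Between $\mathbf x_j^{n-1}$ and $\mathbf x_j^n$, the nodes $j+1,\dots,j+J$ act once each, in that order. Hence, for $n\ge1$,

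$$
\|\mathbf x_j^n-\mathbf x_S\|\le\rho\|\mathbf x_j^{n-1}-\mathbf x_S\|+H_j,
$$

and induction on $n$ gives (8). For an $s$-sparse signal with exact data, $\mathbf x_S=\mathbf x$ and $H_j=0$. ∎

## Appendix C. Proof of Theorem 3

All the vectors $\mathbf x_\ell^{n-1}$ are $s$-sparse, so (4) and Theorem 1 give

$$
\|\mathbf x_j^n-\mathbf x_S\|\le\bar\beta\sum_\ell|c_{j,\ell}|\,\|\mathbf x_\ell^{n-1}-\mathbf x_S\|+\bar\tau\|\widehat{\mathbf e}_j\|.
$$

Taking the Euclidean norm over $j$ gives (10). For an $s$-sparse signal with exact data, $\widehat E=0$, and iteration gives (11). ∎
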